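# A short proof of the limit theorem for projection covariance

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give an elementary proof of the limit theorem for the sample projection covariance of Zhu, Xu, Li and Zhong, for random samples from an arbitrary distribution in fixed dimensions. A single variance calculation reduces both the weighted chi-squared limit and the normal limit to the law of large numbers and the finite-dimensional central limit theorem. No theory of empirical processes, $U$-statistics or $V$-statistics is used. The published statement needs three corrections, each of which we show to be necessary. For atomless vectors the null weights sum to $1/8$ rather than one. The variance of the normal limit differs from the printed one. Finally, the normal limit and the divergence of the test statistic require positive projection covariance. Dependence alone does not ensure this, but it does when the joint law is absolutely continuous with respect to the product of its marginals.

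*Some key words:* Independence test; Principal component; Projection correlation; Weighted chi-squared distribution.

## 1. INTRODUCTION

Let $W_i=(X_i,Y_i)$ $(i=1,\ldots,n)$ be independent copies of $W=(X,Y)\in\mathbb R^p\times\mathbb R^q$, with $p$ and $q$ fixed, and consider the hypothesis that $X$ is independent of $Y$. For scalar variables, Hoeffding (1948) and Blum et al. (1961) integrated the squared difference between the joint distribution function and the product of its marginals. Zhu et al. (2017) averaged Hoeffding's measure over all one-dimensional projections and, following Escanciano (2006), expressed the average through angles. The result is the squared projection covariance. Their main result, Theorem 3, gives a weighted chi-squared limit for the test statistic under independence and a normal limit for the estimator under dependence.

The difficulty is that the sample is used twice: it supplies both the integrand and the integrating measure. We know of two ways in which this has been handled. Zhu et al. (2017) treated the null case with Glivenko–Cantelli and Donsker theorems, a lemma of Chang (1990) on random integrating measures, and a representation of Gaussian quadratic forms (Kuo, 1975). They treated the alternative separately, by projecting three $U$-statistics.

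The second way uses $U$- and $V$-statistics throughout (Serfling, 1980, Ch. 5–6). See Kim et al. (2020) for related projection averages, and Xu et al. (2024) for a class that includes the projection covariance. This route is brief when the general theory is quoted. Written out, it requires one to symmetrize a kernel of degree five, compute two projections, bound the higher-order terms and those with repeated indices, truncate an eigenfunction expansion, and identify a trace.

Our proof keeps the truncation and applies it directly to the integrand, leaving the empirical integrating measure in place. The mean squared truncation error is then essentially the variance of an average of independent terms. After truncation, the random measure enters only through finitely many sample means. One lemma therefore gives both limits, and the trace comes from Parseval's identity. We use no result of Zhu et al. (2017).

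The ingredients are classical. Principal components of Cramér–von Mises statistics go back to Anderson & Darling (1952) and Durbin & Knott (1972). Truncation is the usual way to prove the limit theorem for degenerate $U$-statistics (Serfling, 1980, § 5.5.2) and the central limit theorem in Hilbert space. The symmetry argument in Lemma 1 is familiar from leave-one-out calculations. Our contribution is the observation that together they make a separate treatment of the random measure unnecessary.

Theorem 3 of Zhu et al. (2017) is not true exactly as printed. We prove a corrected version that covers every distribution, and we justify each change in § 2.2 and § 3.

## 2. PROJECTION COVARIANCE

### 2.1. Motivation

We first write the projection covariance and its estimator as norms. Let $P$ be the law of $W$ and $P_n$ the empirical law. Let $\sigma$ be the law of independent directions $\alpha$ and $\beta$, uniform on the unit spheres of $\mathbb R^p$ and $\mathbb R^q$. For $t=(\alpha,\beta,x,y)$, put

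$$
I_i(t)=1(\alpha^{T}X_i\le\alpha^{T}x),\qquad J_i(t)=1(\beta^{T}Y_i\le\beta^{T}y),
$$

$$
\Delta=\operatorname{cov}(I_1,J_1),\qquad \hat\Delta=n^{-1}\sum_{i=1}^n(I_i-\bar I)(J_i-\bar J),
$$

where a bar denotes an average over $i$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, where $\mu=\sigma\otimes P$. A subscript $n$ indicates that $P$ is replaced by $P_n$. The projection covariance and its estimator are

$$
\mathrm{Pcov}=2\pi\|\Delta\|,\qquad \widehat{\mathrm{Pcov}}=2\pi\|\hat\Delta\|_n. \tag{1}
$$

To connect (1) with the angle formulae of Zhu et al. (2017), let

$$
a_{klr}=\pi\int(I_k-I_l)^2(\alpha,\beta,W_r)\,d\sigma,\qquad
b_{klr}=\pi\int(J_k-J_l)^2(\alpha,\beta,W_r)\,d\sigma. \tag{2}
$$

Let $A_{klr}$ and $B_{klr}$ be these arrays after double centring in $(k,l)$ for fixed $r$. Set $S_1=E(a_{125}b_{125})$, $S_2=E(a_{125}b_{345})$ and $S_3=E(a_{125}b_{135})$. The test statistic is

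$$
T_n=\frac{n\,\widehat{\mathrm{Pcov}}{}^2}{\pi^2-\hat S_2},\qquad \hat S_2=n^{-5}\sum_{i,j,k,l,r}a_{ijr}b_{klr}.
$$

**PROPOSITION 1.**

(i) *If $X_k-X_r$ and $X_l-X_r$ are nonzero, then $a_{klr}$ is the angle between them. It equals $\pi/2$ if exactly one is zero, and $0$ if both are. The same holds for $b_{klr}$, with $Y$ in place of $X$. Moreover,*

$$
\mathrm{Pcov}^2=S_1+S_2-2S_3,\qquad \widehat{\mathrm{Pcov}}{}^2=n^{-3}\sum_{k,l,r}A_{klr}B_{klr}.
$$

(ii) *We have $0\le\hat S_2\le\pi^2/4$, and $\hat S_2\to S_2$ in probability.*

(iii) *Suppose that $X$ and $Y$ have no atoms. Resetting $a_{klr}$ and $b_{klr}$ to zero when $k=r$ or $l=r$ changes $n^{-3}\sum A_{klr}B_{klr}$ by $O(n^{-2})$ and $\hat S_2$ by $O(n^{-1})$, almost surely.*

The convention in (iii) is that of Zhu et al. (2017), and (iii) shows that it affects none of the limits below. When observations are tied their angles are undefined, whereas (1), which is their integral form, still applies.

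### 2.2. Asymptotic properties

Put $f_i=I_i-E(I_i)$, $g_i=J_i-E(J_i)$ and $\xi_i=f_ig_i-\Delta$, so that $|f_i|,|g_i|\le1$ and $|\xi_i|\le2$. The usual formula for a sample covariance gives

$$
G_n=n^{1/2}(\hat\Delta-\Delta)=n^{1/2}\bar\xi-n^{1/2}\bar f\bar g. \tag{3}
$$

The covariance operator of $\xi_1$ on the separable space $L^2(\mu)$ has a bounded symmetric kernel, so it is compact and self-adjoint. By the spectral theorem it has an orthonormal basis of eigenfunctions $e_k$, with eigenvalues $\gamma_k\ge0$. We fix real-valued Borel versions of the $e_k$. If the basis is finite, so are the sums below.

For each $i$, the scores $s_{ik}=\langle\xi_i,e_k\rangle$ are bounded by $2$, centred and uncorrelated, with variances $\gamma_k$. By Parseval's identity, $\sum_k\gamma_k=E\|\xi_1\|^2<\infty$. Define

$$
G_{nK}=\sum_{k\le K}u_{nk}e_k,\qquad u_{nk}=n^{-1/2}\sum_{i=1}^n s_{ik}.
$$

Although the $e_k$ are chosen for the population norm, they serve equally well in the empirical norm.

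**LEMMA 1.** *For every $P$ and every $K$,*

$$
\lim_{n\to\infty}E\|G_n-G_{nK}\|_n^2=\sum_{k>K}\gamma_k .
$$

Both parts of the theorem follow from this lemma. Write $d_i=\int\Delta^2(\alpha,\beta,W_i)\,d\sigma-\|\Delta\|^2$, and let $Z_1,Z_2,\ldots$ be independent standard normal variables.

**THEOREM 1.** *Let $(X,Y)$ have any distribution on $\mathbb R^p\times\mathbb R^q$.*

(i) *If $X$ and $Y$ are independent, or more generally if $\mathrm{Pcov}=0$, then in distribution*

$$
T_n\to\sum_k\lambda_kZ_k^2,\qquad \lambda_k=\frac{4\pi^2\gamma_k}{\pi^2-S_2}\ge0.
$$

*Under independence, $\sum_k\lambda_k=S_2/(\pi^2-S_2)$, which equals $1/8$ if $X$ and $Y$ have no atoms. If $X$ and $Y$ are independent and neither is almost surely constant, then $n\widehat{\mathrm{Pcov}}{}^2/\hat S_2$ has a limit of the same form, with weights summing to one.*

(ii) *If $\mathrm{Pcov}>0$, then $n^{1/2}(\widehat{\mathrm{Pcov}}-\mathrm{Pcov})$ is asymptotically normal with mean zero and variance $\operatorname{var}(N)$, possibly zero, where*

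$$
N=\pi\,\frac{d_1+2\langle\Delta,\xi_1\rangle}{\|\Delta\|}.
$$

*Moreover, $T_n\to\infty$ in probability.*

Theorem 1 differs from the published statement in three ways.

First, Zhu et al. (2017) assert that $\sum_k\lambda_k=1$. With $F=E(I_1)$ and $G=E(J_1)$, their calculation takes the null variance of $f_1g_1$ to be $FG-F^2G^2$, whereas it is $F(1-F)G(1-G)$. Part (i) shows that the denominator $\hat S_2$ gives the intended normalization.

Second, their formula (A2) for $N$ omits the degrees of the three kernels and the derivative of the square root. Example 2 shows that the resulting variance is incorrect.

Third, they state (ii) for all dependent pairs. Example 1 shows that this is false. The next result, which is not needed for Theorem 1, restores their hypothesis for a broad class of distributions.

**PROPOSITION 2.** *Suppose that $P$ is absolutely continuous with respect to the product of the laws of $X$ and $Y$. If $X$ and $Y$ are dependent, then $\mathrm{Pcov}>0$.*

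The condition holds whenever $(X,Y)$ has a Lebesgue density, and whenever at least one of $X$ and $Y$ is discrete.

## 3. EXAMPLES

In both examples $p=q=1$ and the marginals are uniform on $(0,1)$. Thus $\alpha,\beta\in\{-1,1\}$, and on the unit square

$$
\Delta(\alpha,\beta,x,y)=\alpha\beta\{\operatorname{pr}(X\le x,Y\le y)-xy\}.
$$

*Example 1.* Yanagimoto (1970) showed that Hoeffding's measure can vanish for dependent variables with continuous marginals; see also Bergsma & Dassios (2026). We verify an explicit instance, for which we claim no novelty. Let $X$ and $R$ be independent and uniform on $(0,1)$, and set

$$
Y=\begin{cases}\max\{R,\ 1/(2-2X)\}, & X<1/2,\\ \min\{R,\ 1-1/(2X)\}, & X\ge1/2.\end{cases}
$$

Then $Y>1/2$ exactly when $X<1/2$, so the variables are dependent. The law is invariant under the reflection $(x,y)\mapsto(1-x,1-y)$. For $1/2\le y<1$ we have $\operatorname{pr}(Y\le y)=1/2+y\{1-1/(2y)\}=y$, so by reflection $Y$ is uniform.

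When $X<1/2$, the point $(X,Y)$ lies in the set where $(1-x)y\ge1/2$. For $(x,y)$ in that set, the events $\{X\le x,Y\le y\}$ and $\{X\le x,R\le y\}$ coincide, so $\Delta=0$. Reflection deals with $X>1/2$. Hence $\mathrm{Pcov}=0$, and by Theorem 1(i) the statistic $T_n$ does not diverge.

Uncorrelated indicators are independent, so $\sum_k\gamma_k=E\{X(1-X)Y(1-Y)\}>0$. The limit of $n^{1/2}(\widehat{\mathrm{Pcov}}-\mathrm{Pcov})$ is therefore almost surely positive, and cannot be a centred normal variable.

*Example 2.* Let $(X,Y)$ have density $1+\varepsilon\cos(m\pi x)\cos(m\pi y)$ on the unit square, where $0<\varepsilon<1$ and $m\in\{1,2\}$. Then $\Delta=\alpha\beta\varepsilon(m\pi)^{-2}\sin(m\pi x)\sin(m\pi y)$. As $\varepsilon\to0$, we have $d_1/\|\Delta\|\to0$ and $\Delta/\|\Delta\|\to2\alpha\beta\sin(m\pi x)\sin(m\pi y)$ uniformly. Since

$$
\int_0^1\{1(z\le x)-x\}\sin(m\pi x)\,dx=\frac{\cos(m\pi z)}{m\pi}\qquad(0\le z\le1),
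$$

it follows that $N=4\cos(m\pi X_1)\cos(m\pi Y_1)/(\pi m^2)+o(1)$ uniformly. Thus $\operatorname{var}(N)\to4/(\pi^2m^4)$, which depends on $m$.

The variable in (A2) of Zhu et al. (2017) is, up to centring, the conditional expectation given $W_1$ of a fixed bounded function of five observations. Its variance is continuous in $P$ with respect to total variation, so its limit as $\varepsilon\to0$ does not depend on $m$. The two variances therefore differ for some $m$ and all small $\varepsilon$.

## APPENDIX

### *Proof of Proposition 1*

(i) Let the two differences be nonzero, with angle $\theta$ between them. If $p\ge2$, the projection of $\alpha$ on a plane containing them has a uniform direction, and $I_k\ne I_l$ on two arcs of length $\theta$. Hence $a_{klr}=\theta$. This is the standard random hyperplane calculation (Goemans & Williamson, 1995; Escanciano, 2006). The case $p=1$ and the cases with a zero difference are immediate.

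Since $(I_k-I_l)^2=I_k+I_l-2I_kI_l$, double centring gives

$$
A_{klr}=-2\pi\int\{(I_k-\bar I)(I_l-\bar I)\}(\alpha,\beta,W_r)\,d\sigma,
$$

and similarly for $B_{klr}$. As $\alpha$ and $\beta$ are independent, $n^{-2}\sum_{k,l}A_{klr}B_{klr}=4\pi^2\int\hat\Delta^2(\alpha,\beta,W_r)\,d\sigma$. Averaging over $r$ gives the sample identity. Likewise,

$$
\begin{aligned}
S_1+S_2-2S_3&=E\{a_{125}(b_{125}-b_{135}-b_{425}+b_{435})\}\\
&=-2\pi^2\int E\{(I_1+I_2-2I_1I_2)(J_1-J_4)(J_2-J_3)\}\,d\mu=4\pi^2\|\Delta\|^2.
\end{aligned}
$$

(ii) The bound follows from $n^{-2}\sum_{k,l}a_{klr}=2\pi\int\bar I(1-\bar I)\,d\sigma\le\pi/2$ and its analogue for $b_{klr}$. Next, $\hat S_2$ is an average of bounded terms. All but a fraction $O(n^{-1})$ of the terms have distinct indices, and hence mean $S_2$. All but a fraction $O(n^{-1})$ of the pairs of terms share no index, and hence are independent. The bias and variance are thus $O(n^{-1})$.

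(iii) Almost surely there are no ties. Resetting then adds $\pi\delta_{kr}\delta_{lr}-\pi(\delta_{kr}+\delta_{lr})/2$ to both arrays, where $\delta$ is the Kronecker delta. Double centring removes the second term. For each $r$, the sum $\sum_{k,l}A_{klr}B_{klr}$ therefore changes by $\pi A_{rrr}+\pi B_{rrr}+\pi^2(1-1/n)^2$, which is bounded. In $\hat S_2$, only a fraction $O(n^{-1})$ of the terms change. ∎

### *Proof of Lemma 1*

Let $\eta_i=\xi_i-\sum_{k\le K}s_{ik}e_k$. Then $E\{\eta_i(t)\}=0$ for every fixed $t$, and $E\|\eta_i\|^2=\sum_{k>K}\gamma_k$. By (3),

$$
G_n-G_{nK}=n^{1/2}\bar\eta-n^{1/2}\bar f\bar g .
$$

This function is symmetric in the observations. Hence $E\|G_n-G_{nK}\|_n^2$ is its second moment at the single random point $t_1=(\alpha,\beta,W_1)$, where $(\alpha,\beta)$ has law $\sigma$ and is independent of the sample.

The point $t_1$ has law $\mu$ and is independent of $W_2,\ldots,W_n$. Given $t_1$, the first term in each of the averages $\bar\eta(t_1)$, $\bar f(t_1)$ and $\bar g(t_1)$ is constant, and the other terms are independent and centred. Therefore

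$$
nE\{\bar\eta(t_1)^2\}=\frac{n-1}{n}E\|\eta_2\|^2+\frac1nE\{\eta_1(t_1)^2\}\to\sum_{k>K}\gamma_k,
$$

where the last expectation is finite because $|\eta_1|\le2+2\sum_{k\le K}|e_k|$.

For the same reason $E\{\sum_{i\ge2}f_i(t_1)\}^4\le3n^2$, so $E\{\bar f(t_1)^4\}=O(n^{-2})$, and likewise for $\bar g$. By the Cauchy–Schwarz inequality, $n^{1/2}\bar f(t_1)\bar g(t_1)\to0$ in mean square. ∎

### *Proof of Theorem 1*

Write $\Rightarrow$ for convergence in distribution. We use the following approximation rule (Billingsley, 1999, Theorem 3.2), which is immediate on testing against bounded Lipschitz functions. If real random variables satisfy $V_{nK}\Rightarrow V^{(K)}$ for each $K$, $V^{(K)}\Rightarrow V$ as $K\to\infty$, and $\lim_K\limsup_nE|V_n-V_{nK}|=0$, then $V_n\Rightarrow V$.

For fixed $h,h'\in L^2(\mu)$, the quantity $\langle h,h'\rangle_n$ is a mean of independent, identically distributed, integrable variables. Hence

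$$
\langle h,h'\rangle_n\to\langle h,h'\rangle\quad\text{almost surely}. \tag{4}
$$

The central limit theorem in $\mathbb R^K$ gives $(u_{nk})_{k\le K}\Rightarrow(\gamma_k^{1/2}Z_k)_{k\le K}$. By (4),

$$
\|G_{nK}\|_n^2=\sum_{k,l\le K}u_{nk}u_{nl}\langle e_k,e_l\rangle_n\Rightarrow\sum_{k\le K}\gamma_kZ_k^2.
$$

The norms $\|G_n\|_n$ and $\|G_{nK}\|_n$ differ by at most $\|G_n-G_{nK}\|_n$. Lemma 1 and the approximation rule now show that, for every $P$,

$$
\|G_n\|_n^2\Rightarrow\sum_k\gamma_kZ_k^2. \tag{5}
$$

(i) If $\|\Delta\|=0$, then $\|\Delta\|_n=0$ almost surely, so $n\widehat{\mathrm{Pcov}}{}^2=4\pi^2\|G_n\|_n^2$. The limit of $T_n$ follows from (5) and Proposition 1(ii).

Under independence $\Delta\equiv0$, and $(\alpha,x)$ and $(\beta,y)$ are independent under $\mu$. By (2),

$$
4\pi^2\sum_k\gamma_k=\Big\{2\pi\int E(f_1^2)\,d\mu\Big\}\Big\{2\pi\int E(g_1^2)\,d\mu\Big\}=E(a_{123})E(b_{123})=S_2 .
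$$

By Proposition 1(i), the three angles $a_{123}$, $a_{231}$ and $a_{312}$ sum to $\pi$, unless $X_1=X_2=X_3$, when they all vanish. Hence $E(a_{123})=(\pi/3)\{1-\operatorname{pr}(X_1=X_2=X_3)\}$, and similarly for $E(b_{123})$. Thus $S_2>0$ if neither vector is constant, and $S_2=\pi^2/9$ if neither has atoms. The claims about the weights follow.

(ii) Expanding the squared norm of $\hat\Delta=\Delta+n^{-1/2}G_n$ gives

$$
n^{1/2}(\|\hat\Delta\|_n^2-\|\Delta\|^2)=n^{-1/2}\sum_{i=1}^nd_i+2\langle\Delta,G_n\rangle_n+n^{-1/2}\|G_n\|_n^2. \tag{6}
$$

The last term is $o_p(1)$ by (5). Since $|\Delta|\le1$, replacing $G_n$ by $G_{nK}$ changes the middle term by at most $2\|G_n-G_{nK}\|_n$. After this replacement, (4) shows that the first two terms equal

$$
n^{-1/2}\sum_{i=1}^n\Big(d_i+2\sum_{k\le K}s_{ik}\langle\Delta,e_k\rangle\Big)+o_p(1).
$$

The summands are independent, identically distributed, bounded and centred, so the central limit theorem applies. As $K\to\infty$ they converge in mean square to $d_i+2\langle\Delta,\xi_i\rangle$. By Lemma 1 and the approximation rule, (6) has a centred normal limit with variance $\operatorname{var}(d_1+2\langle\Delta,\xi_1\rangle)$.

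In particular $\|\hat\Delta\|_n\to\|\Delta\|>0$ in probability. Multiplying (6) by $2\pi/(\|\hat\Delta\|_n+\|\Delta\|)$ gives the stated limit, and $T_n\ge4n\|\hat\Delta\|_n^2\to\infty$ in probability. ∎

### *Proof of Proposition 2*

The argument adapts the differentiation idea of Hoeffding (1948). For related scalar results see Yanagimoto (1970) and Bergsma & Dassios (2026, Theorem 1).

We need a one-dimensional fact. If $\nu$ is a probability measure on $\mathbb R$ and $h\in L^1(\nu)$, then $h(u)=0$ for $\nu$-almost every $u$ such that

$$
\int_{(-\infty,u)}h\,d\nu=\int_{(-\infty,u]}h\,d\nu=0.
$$

At an atom, this follows by subtraction. For the other points, let $Q$ be the quantile function of $\nu$ and put $H(s)=\int_0^sh\{Q(z)\}\,dz$. If $u=Q(s)$ is not an atom, both integrals equal $H(s)$. Now $H'=h\circ Q$ almost everywhere, and $H'$ vanishes at every nonisolated zero of $H$ at which it exists. The isolated zeros are countable and $Q$ maps Lebesgue measure to $\nu$, so the fact follows.

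Suppose that $\mathrm{Pcov}=0$. For $\sigma$-almost every $(\alpha,\beta)$, we have $\Delta(\pm\alpha,\pm\beta,W)=0$ almost surely for all four choices of sign. Fix such a pair. By assumption, $(U,V)=(\alpha^TX,\beta^TY)$ has a density $\rho$ with respect to the product $\nu_1\otimes\nu_2$ of its marginals. Let $D$ be the set of $(u,v)$ at which

$$
\iint_{u'\le u,\ v'\le v}\{\rho(u',v')-1\}\,d\nu_1(u')\,d\nu_2(v')=0,
$$

and at which the same holds with either or both inequalities strict. Reversing the sign of $\alpha$ replaces $1(U\le u)$ by $1-1(U<u)$, and similarly for $\beta$. Hence $(U,V)\in D$ almost surely.

Apply the fact in $u$ for each fixed $v$. By Fubini's theorem, for $\nu_1\otimes\nu_2$-almost every $(u,v)\in D$, the $\nu_2$-integrals of $\rho(u,\cdot)-1$ over $(-\infty,v)$ and $(-\infty,v]$ both vanish. Applying the fact again, now in $v$, gives $\rho=1$ almost everywhere on $D$. Therefore $(\nu_1\otimes\nu_2)(D)=\operatorname{pr}\{(U,V)\in D\}=1$, so $\rho=1$ almost everywhere and $U$ is independent of $V$.

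This holds for almost every $(\alpha,\beta)$, so the characteristic function of $(X,Y)$ factorizes on a dense set. By continuity it factorizes everywhere, and $X$ and $Y$ are independent. ∎
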